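# A Short Proof of the Equivalence Between Nesting and Log-Linear Combinations of Gibbs Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short and self-contained proof is given for the main result of Bermudez, Perlaza, and Esnaola on operations on Gibbs probability measures. The result states that renormalization, normalized log-linear combination, and nesting produce explicit Gibbs measures; that the last two operations agree for unit coefficients; and that the outcome uniquely solves a regularized and a constrained optimization problem. All the identities are read from one proportionality relation, in which no normalizing constant is evaluated. Both optimization problems are settled by one scalar inequality, which also leads to a necessary and sufficient condition for solutions to exist. Reference measures are only required to be $\sigma$-finite, and the parameters may have either sign.

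## I. Introduction

A Gibbs probability measure reweights a reference measure by the exponential of an objective function. In statistical learning, the objective is an empirical risk, so rules for combining Gibbs measures become rules for adding and removing training data. Three such rules are analyzed by Bermudez, Perlaza, and Esnaola in [1], following their conference papers [2], [3]. Their central result is the equivalence between nesting and normalized log-linear combinations, which concludes a sequence of six theorems in [1, Sec. III]. The present work proves the equivalence and all six theorems as a single statement, Theorem 1.

### A. Operations on Gibbs Probability Measures

The first operation, *renormalization*, raises a density to a power and rescales it, producing an escort distribution [4]. The second, *normalized log-linear combination*, does the same with a product of powers. In statistics it is known as logarithmic pooling, and its compatibility with Bayes' rule is classical [5]. Both operations are covered by Theorem 1(a).

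The third operation, *nesting*, uses one Gibbs measure as the reference for the next. The agreement between successive updates and one update with the summed loss is the coherence property of Bissiri, Holmes, and Walker [6]. Nesting and the equivalence are covered by Theorem 1(b).

The associated optimization problems are instances of the Gibbs variational principle [7], [8]. A version of that principle for products of real powers appears in [9]. These problems are covered by Theorem 1(c).

### B. Relation to Existing Proofs

In [1, Apps. B–G], the density produced by each operation is computed separately. Nesting is treated first for two measures and then by an induction that carries the normalizing integrals and inverts Radon–Nikodym derivatives. The variational statements are then derived twice, from lemmas imported from [10].

The closest earlier argument is the one in [3, Sec. V], and two ideas used below appear there. The nested density factors by the chain rule, and a change of reference measure multiplies a Gibbs density by a constant. In [3], an auxiliary lemma evaluates these constants in terms of three normalizing integrals, which are then canceled.

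The present proof is simpler in three respects.

1. The constants are never evaluated. The chain-rule product is already a probability density, so it needs no normalization.
2. Only one density is computed. Renormalization and nesting are both obtained as instances of the log-linear combination, so the equivalence needs no further calculation.
3. No variational result is imported. Both problems are solved together from the inequality $a\log(a/b)\ge a-b$.

The gain lies in removing steps, and none of the tools is new. Calculating up to proportionality is routine in Bayesian statistics and is formalized by Bayes linear spaces [11], although neither that construction nor its requirement of common null sets is needed here. For the identities alone, the proof is a rigorous form of that routine calculation and is not claimed to improve on it. The scalar inequality and the truncation in Appendix A are standard devices for the variational principle. The passage to the constrained problem is the Lagrangian sufficiency argument [12].

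### C. Organization of the Paper

Section II fixes the notation and states the variational lemma. Section III presents the main theorem, and Section IV applies it to aggregation and unlearning. Section V contains closing remarks. The lemma and the theorem are proved in the appendices.

## II. Preliminaries

### A. Notation

All measures are $\sigma$-finite and defined on one measurable space $\mathcal Y$. The probability measures $P\ll Q$ form the set $\triangle_Q(\mathcal Y)$. If $P$ has density $p$ with respect to $Q$, its relative entropy is

$$
D(P\|Q)\triangleq\int p\log p\,\mathrm dQ,\qquad 0\log 0\triangleq 0. \tag{1}
$$

Integrals may be infinite, and an expression is *defined* if it does not involve $\infty-\infty$. A measure is feasible for an optimization problem only if the objective and the constraint are defined at it. A *solution* is a feasible measure that attains a finite optimal value. The finiteness requirement matters only when the bound in (4) below is infinite, whereas the constrained problems in [1, Sec. II-B] have a real bound.

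### B. Gibbs Probability Measures

**Definition 1.** Let $h:\mathcal Y\to\mathbb R$ be measurable and let $\lambda\neq0$. The $(h,Q,\lambda)$-Gibbs probability measure has, with respect to $Q$, the density

$$
\frac{\exp(-h/\lambda)}{\int\exp(-h/\lambda)\,\mathrm dQ}. \tag{2}
$$

It *exists* when the denominator lies in $(0,\infty)$.

In [1], objectives have the form $h(x,\cdot)$ with $x$ held fixed, and this argument is suppressed here. Gibbs densities are always taken in the version (2), which is positive and finite on all of $\mathcal Y$.

Given the $(H,Q,1)$-Gibbs probability measure $G$, consider the problems

$$
\min_{P\in\triangle_Q(\mathcal Y)}\ \int H\,\mathrm dP+D(P\|Q) \tag{3}
$$

and

$$
\min_{P\in\triangle_Q(\mathcal Y)}\ \int H\,\mathrm dP\quad\text{s.t.}\quad D(P\|Q)\le D(G\|Q). \tag{4}
$$

**Lemma 1.** *If $\int|H|\,\mathrm dG<\infty$, then $G$ is the unique solution to each of (3) and (4). Otherwise, neither problem has a solution.*

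*Proof:* See Appendix A. ∎

Taking $H=h/\lambda$ and multiplying the objectives by $\lambda$ gives the minimizations ($\lambda>0$) and maximizations ($\lambda<0$) in [1, Sec. II-B]. The second case of the lemma does occur, for instance with the counting measure on $\{2,3,\dots\}$ and $H(y)=\log y+2\log\log y$.

## III. Main Results

Fix a measure $Q$. For each $k\in\{1,\dots,K\}$, fix a measurable function $h_k:\mathcal Y\to\mathbb R$ and nonzero reals $\lambda_k$ and $\alpha_k$. Set

$$
H\triangleq\sum_{k=1}^K\frac{\alpha_k}{\lambda_k}h_k, \tag{5}
$$

and let $G$ denote the $(H,Q,1)$-Gibbs probability measure whenever it exists.

### A. Renormalization and Normalized Log-Linear Combinations

**Definition 2.** For each $k$, let $R_k$ be a measure such that $Q\ll R_k$ and the $(h_k,R_k,\lambda_k)$-Gibbs probability measure $P_k$ exists. The normalized log-linear combination $S$ of $P_1,\dots,P_K$ with respect to $Q$ is given by

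$$
\frac{\mathrm dS}{\mathrm dQ}=\frac{u}{\int u\,\mathrm dQ},\qquad u\triangleq\prod_{k=1}^K\left(\frac{\mathrm dP_k}{\mathrm dR_k}\right)^{\alpha_k}. \tag{6}
$$

It exists when $0<\int u\,\mathrm dQ<\infty$. For $K=1$, it is the $(\alpha_1,R_1,Q)$-renormalization of $P_1$.

### B. Nested Gibbs Probability Measures

**Definition 3.** Set $Q_1\triangleq Q$ and, for $k=1,\dots,K$, let $Q_{k+1}$ be the $(h_k,Q_k,\lambda_k)$-Gibbs probability measure. When all these measures exist, $N\triangleq Q_{K+1}$ is the nested Gibbs probability measure.

### C. Equivalence and Variational Characterization

The following theorem collects the six theorems and the closing corollary of [1, Sec. III].

**Theorem 1.**

*(a) The combination $S$ exists if and only if $G$ exists. In that case, regardless of $R_1,\dots,R_K$,*

$$
\frac{\mathrm dS}{\mathrm dQ}=\frac{\exp(-H)}{\int\exp(-H)\,\mathrm dQ}=\frac{\mathrm dG}{\mathrm dQ}. \tag{7}
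$$

*(b) Let $\alpha_1=\dots=\alpha_K=1$ and assume that $N$ exists. Then $G$ exists and $N=G$. Moreover, for every choice of $R_1,\dots,R_K$ in Definition 2, the combination $S$ exists and equals $N$. In particular, $D(S\|N)=0$.*

*(c) Let $M$ be the measure $S$ in (a) or the measure $N$ in (b). The following statements all hold, and are therefore equivalent:*

- *(i) $\mathrm dM/\mathrm dG=1$;*
- *(ii) $D(M\|G)=0$;*
- *(iii) if (3) has a solution, then $M$ is its only solution;*
- *(iv) if (4) has a solution, then $M$ is its only solution.*

*Each of the two problems has a solution if and only if $\int|H|\,\mathrm dM<\infty$.*

*Proof:* See Appendix B. ∎

For $K=1$, part (a) identifies the renormalization of $P_1$ as the $(h_1,Q,\lambda_1/\alpha_1)$-Gibbs probability measure. With the versions fixed above, (7) holds at every point, and hence on the support of $Q$, as stated in [1]. The last sentence of the theorem decides the existence of solutions, which is left as a hypothesis in [1].

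## IV. Aggregation and Exact Machine Unlearning

The learning guarantees in [1, Sec. VI] follow by choosing the coefficients in (5). Let $\mathcal Y$ be the set of models, and let $h_k=\mathsf L_k$ be the average loss on a dataset of $n_k\ge1$ points, with $K\geq2$. Let $\mathsf L_0$ be the average loss on all $n_0=\sum_k n_k$ points, and let $\mathsf L_{-j}$ be the average loss once dataset $j$ is removed. Then

$$
n_0\mathsf L_0=\sum_{k=1}^K n_k\mathsf L_k=n_j\mathsf L_j+(n_0-n_j)\mathsf L_{-j}. \tag{8}
$$

For $\lambda_0>0$, let $G_0$ be the $(\mathsf L_0,Q,\lambda_0)$-Gibbs probability measure, and set $\lambda_{-j}\triangleq n_0\lambda_0/(n_0-n_j)$.

**Corollary 1.** *The following hold whenever the measures involved exist.*

*(a) If $\alpha_k/\lambda_k=n_k/(n_0\lambda_0)$ for all $k$, then $S=G_0$. If, in addition, every $\alpha_k$ equals one, then $N=G_0$.*

*(b) The $(\mathsf L_j,G_0,-n_0\lambda_0/n_j)$-Gibbs probability measure equals the $(\mathsf L_{-j},Q,\lambda_{-j})$-Gibbs probability measure.*

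*(c) For $a>0$, the combination of $G_0$ and $P_j$ with respect to $Q$, with coefficients $a$ and $-an_j\lambda_j/(n_0\lambda_0)$, equals the $(\mathsf L_{-j},Q,\lambda_{-j}/a)$-Gibbs probability measure.*

*Proof:* By (8), the sum (5) for these three constructions is $\mathsf L_0/\lambda_0$, $\mathsf L_{-j}/\lambda_{-j}$, and $a\mathsf L_{-j}/\lambda_{-j}$, respectively. The claims follow from Theorem 1(a) and (b). ∎

Part (a) recovers centralized training in federated and decentralized systems. Parts (b) and (c) are the two unlearning mechanisms of [1]. Their Bayesian counterpart, division of the posterior by the likelihood of the erased data, appears in [13, Sec. 3.1].

## V. Conclusion

The main result of [1] has been obtained from two elementary facts. First, a Gibbs density depends on its reference measure only through a constant factor. Together with the chain rule, this makes the three operations instances of one calculation. Second, the inequality $a\log(a/b)\ge a-b$ identifies the resulting measure as the only possible optimizer of both associated problems.

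## Appendix A: Proof of Lemma 1

Write the density of $G$ as $g=\exp(c-H)$ with $c\in\mathbb R$, and let $F$ be the objective in (3). For $a\ge0$ and $b>0$, the bound $\log t\le t-1$ gives $a\log(a/b)\ge a-b$, with equality only if $a=b$. Hence, if $P\in\triangle_Q(\mathcal Y)$ has density $p$,

$$
pH+p\log p=cp+p\log(p/g)\ \ge\ cp+p-g,
$$

with strict inequality wherever $p\ne g$. The right-hand side has $Q$-integral $c$. Therefore,

$$
F(P)\text{ is defined and }F(P)\le c\quad\Longrightarrow\quad P=G. \tag{9}
$$

Assume that $\int|H|\,\mathrm dG<\infty$. Since $H+\log g=c$, both terms of $F(G)$ are finite and $F(G)=c$. In either problem, a feasible $P$ that does at least as well as $G$ satisfies $F(P)\le c$; for (4), this follows by adding the constraint to $\int H\,\mathrm dP\le\int H\,\mathrm dG$. By (9), $P=G$. Thus $G$ is the unique solution to both problems.

Conversely, let $P$ solve one of the problems. It suffices to show that $F(P)\le c$. Then $P=G$ by (9), and finiteness of the optimal value gives $\int|H|\,\mathrm dG<\infty$.

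- For (3), compare $P$ with $G$ conditioned on $A_n\triangleq\{|H|\le n\}$, noting that $G(A_n)\to1$. On $A_n$, the function $H$ and the logarithm of the conditioned density are bounded, and their sum is $c-\log G(A_n)$. Hence $F(P)\le c-\log G(A_n)\to c$.
- For (4), the constraint is defined, and thus so is $\int H\,\mathrm dG=c-D(G\|Q)$. Hence $G$ is feasible and $\int H\,\mathrm dP\le c-D(G\|Q)\le c-D(P\|Q)$. The left-hand side is finite, so $F(P)\le c$. ∎

## Appendix B: Proof of Theorem 1

By (2), the density $\mathrm dP_k/\mathrm dR_k$ is a positive constant times $\exp(-h_k/\lambda_k)$, whatever $R_k$ is. Thus the product in (6) satisfies

$$
u=C\exp(-H)\quad\text{for some }C\in(0,\infty).
$$

Hence $u$ can be normalized with respect to $Q$ exactly when $\exp(-H)$ can, and the normalized functions agree. This proves (a).

For (b), choose $R_k=Q_k$, so that $P_k=Q_{k+1}$. This choice satisfies $Q\ll R_k$ because Gibbs densities are positive. By the chain rule,

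$$
u=\prod_{k=1}^K\frac{\mathrm dQ_{k+1}}{\mathrm dQ_k}=\frac{\mathrm dN}{\mathrm dQ}.
$$

Thus $\int u\,\mathrm dQ=1$, and $N$ is itself a normalized log-linear combination. By (a), $G$ exists and equals both $N$ and the combination formed with any other $R_1,\dots,R_K$.

For (c), parts (a) and (b) give $M=G$, which yields (i) and (ii). Lemma 1 yields (iii), (iv), and the existence criterion. ∎
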